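# Can a Model Know Only What It Predicts? A Golden-Ratio Law for Hidden Label Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Compression-based accounts of generalization depend on how much a trained model stores about its training labels. Yang et al. (2026) bound this amount by the prequential regret, under a condition they call interpolation-genericity. We observe that the condition makes the model's predictions the exact posterior of its own training labels, and we ask how closely a learner can meet it without knowing the data distribution. The distance, which we call *hidden information*, is exactly the amount by which their inequality fails. We determine its least value over all architectures and training procedures. For data from a regular $d$-parameter family, a learner that stores $o(m)$ nats about $m$ labels must hide, asymptotically and in the local worst case, $\log\varphi-1/(2\varphi^2)\approx0.29$ nats per parameter, where $\varphi$ is the golden ratio. This constant is attained. We also find the least description length needed for a given training loss, and a single-letter formula for learners that store a constant amount per label. For logistic models of any dimension, we prove a finite-sample bound that is tight up to constants.

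## 1 Introduction

A basic question about a learning algorithm is how much its output retains of the training set. A classifier can disclose its training labels in two ways. One can evaluate it on the training inputs and believe the output, or one can inspect the weights and infer which labels would have produced them. The second method can be far more successful [21].

Three coding costs are involved in this comparison. The first is the *description length* of the weights, measured by their mutual information with the labels. The second is the *overfit*, the amount by which the training loss falls below the entropy of the labels. The third is the *prequential regret*, the cost of encoding the labels while learning minus the final training loss. Only the third can be read off a training run.

Yang et al. [24] connect the first and third costs through the minimum description length (MDL) principle. They assume that the model gives its training labels at least their posterior probability given the weights. They note that this assumption cannot be checked directly, and it has remained unclear which learners satisfy it, even approximately.

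We show that the assumption holds exactly when the two ways of reading the labels agree. This leads to our question: *how much must the weights know about the training labels beyond what the model predicts?*

**Contributions.**

- We identify the error term in the regret inequality of [24]. For binary labels, removing it under just two noisy distributions forces exact memorization wherever they differ (Section 3).
- We bound this term from below by the leverage-weighted predictive variance on the training set, for any sample size and dimension (Section 4).
- For regular families, we determine the exact trade-offs among description length, overfit and hidden information. The optimal learner switches from estimating to memorizing at a point set by the golden ratio (Section 5).

**Related work.** To our knowledge, the least hidden information has not been studied for an unknown distribution. Four lines of work come closest. First, for a *known* source, rate–distortion theory under logarithmic loss says that description length is at least the overfit, and that equality is attainable [11]. Second, a code that is independent of the source pays about $\frac d2\log m$ [22], while distribution-dependent priors can remove the logarithm [9]. Our constant is what remains under the best such prior. Third, there are lower bounds on the information that accurate learners retain [3, 5, 7, 12, 14]. These do not bound hidden information: a lookup table retains everything and hides nothing. Nikolaou [19] compares what interpolators store with what reaches their predictions on new inputs. Fourth, the information bottleneck has been solved for Gaussian variables [10] and Gaussian linear regression [18]. The curved branch of Theorem 5.1 has that Gaussian form. Our lower bounds also cover learners that leave the model family and memorize, which produces the transition and Theorem 5.3.

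Our proofs use several known tools: the integration by parts behind the van Trees inequality [13] and score attacks [8], Marton's coupling [15], the sub-Gaussianity of smooth scores [17], the symmetrized divergence of Gibbs posteriors [2], and Le Cam's one-step estimator [23]. Barber and Janson [4] also perturb an estimator at the scale of its standard error, for the purpose of conditional testing.

**Organization.** Section 2 gives the definitions. Section 3 treats the exact condition, Section 4 finite samples, and Section 5 sharp asymptotics. Appendix A contains the proofs.

## 2 Preliminary: Regret and Hidden Information

Labels lie in a finite set and logarithms are natural. Given the inputs $X^m$, the labels are independent with laws $P(\cdot\mid X_i)$.

A *learner* is a Markov kernel $T(\theta\mid X^m,Y^m)$ into any standard Borel space, together with predictors $Q_\theta(y\mid x)$. We write $q_i=Q_\theta(\cdot\mid X_i)$ and $Q_\theta(\cdot\mid X^m)=\prod_i q_i$. The training loss is $\hat L=-\log Q_\theta(Y^m\mid X^m)$, and we assume that its mean is finite. The posterior of the labels given the weights is $T(\cdot\mid X^m,\theta)$. It depends on $P$, whereas the learner does not.

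**Definition 2.1.** The *description length*, *overfit* and *hidden information* of a learner are

$$\mathcal I=I(\theta;Y^m\mid X^m),\qquad \mathcal G=H(Y^m\mid X^m)-\mathbb E\hat L,$$

$$\Delta=\mathbb E\,\mathrm{KL}\big(T(\cdot\mid X^m,\theta)\,\big\|\,Q_\theta(\cdot\mid X^m)\big).$$

Since $\mathbb E\hat L=H(Y^m\mid X^m,\theta)+\Delta$, we have

$$\Delta=\mathcal I-\mathcal G. \tag{1}$$

Thus $\Delta$ is the log-loss saved by an observer who knows $P$ and infers the labels from the weights instead of trusting the predictions. It is also the redundancy $\mathcal I+\mathbb E\hat L-H(Y^m\mid X^m)$ of the two-part bits-back code under the best possible prior on $\theta$.

The prequential code [6] encodes each block of labels with a model trained on the earlier blocks. Write $L_{\rm preq}$ for its length, $R=L_{\rm preq}-\hat L$ for its regret, and $\mathcal D=\mathbb EL_{\rm preq}-H(Y^m\mid X^m)\ge0$ for its redundancy. Theorem 4.1 of [24] states that the *interpolation-genericity* condition

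$$Q_\theta(Y^m\mid X^m)\ge T(Y^m\mid X^m,\theta)\quad\text{almost surely} \tag{2}$$

implies $\mathbb ER\ge\mathcal I+\mathcal D$.

## 3 Exact Genericity Forces Memorization

A learner that knows $P$ can satisfy (2) by returning $P$. This changes as soon as two distributions are possible.

**Proposition 3.1.**

1. Every learner satisfies $\mathbb ER=\mathcal I+\mathcal D-\Delta$.
2. Condition (2) holds if and only if $\Delta=0$.
3. Let the labels be binary. Suppose (2) holds under $P$ and $P'$, which share an input law and give both labels positive probability everywhere. Then almost surely $q_i(Y_i)=1$ whenever $P(\cdot\mid X_i)\ne P'(\cdot\mid X_i)$.

**Remark 3.2.** The implication in [24] is valid, but its conclusion can hold only with equality. The condition is described there as failing under strong memorization. Part 3 shows that it requires memorization. The weaker conclusion $\mathbb ER\ge\mathcal I$ holds exactly when $\Delta\le\mathcal D$, so the size of $\Delta$ is what matters.

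Ordinary training can make $\Delta$ very large. The exact solution of ridge-penalized logistic regression determines $\sum_iY_iX_i$ through its stationarity equation. If the inputs have a density, this sum determines every label, and $\Delta=\mathbb E\hat L$.

## 4 Predictive Uncertainty Bounds the Hidden Information

We next make Proposition 3.1 quantitative, in a setting that allows more parameters than examples.

**Setup.** Fix distinct inputs with feature matrix $\Phi\in\mathbb R^{m\times d}$, where $m$ and $d$ are arbitrary. Under $P_w$, the label $Y_i\in\{0,1\}$ has log-odds $(\Phi w)_i$. A bar denotes an average over $w\sim N(0,\mathrm{Id})$, so lower bounds on $\bar\Delta$ also hold for the worst $w$. We identify $q_i$ with the predicted probability of label $1$, and define

$$M=\Phi\Phi^\top(\Phi\Phi^\top+4\,\mathrm{Id})^{-1},\qquad h_i=M_{ii},\qquad d_{\rm eff}=\sum_ih_i,\qquad \mathcal U=\sum_ih_i\,\mathbb E[q_i(1-q_i)].$$

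The $h_i$ are ridge leverage scores, and the expectation in $\mathcal U$ includes $w$. The learner need not use a logistic model.

**Theorem 4.1 (Finite-sample bounds).**

1. Every learner satisfies $\bar\Delta\ge\mathcal U/9$.
2. If the rows of $\Phi$ have norm at most one, every learner satisfies $13\,\bar\Delta+4(\max_ih_i)\,\bar{\mathcal I}\ge d_{\rm eff}/8$.
3. Drawing $\theta$ from the Bayesian posterior and predicting with $P_\theta$ gives $\bar\Delta=\bar{\mathcal I}\le d_{\rm eff}$. If the rows have norm at most one, this learner has $d_{\rm eff}\le\frac{16}3\mathcal U$.

**Remark 4.2.** Suppose the rows have norm at most one. Choosing at random between posterior sampling and a lookup table shows that part 1 is tight up to a constant at every level $\mathcal U\le\frac3{16}d_{\rm eff}$. With equal leverages, part 2 says that a learner either stores $m/64$ nats or hides $d_{\rm eff}/208$ nats.

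Posterior sampling also restores the weaker conclusion of [24] on average. By symmetry between $w$ and $\theta$, it has $\bar\Delta=I(w;Y^m\mid\theta)\le I(w;Y^m)\le\bar{\mathcal D}$ for every prequential code.

## 5 From Estimation to Memorization

**Setup.** The inputs are now i.i.d. from an atomless law. The labels follow $P_w$, with $w$ in an open subset of $\mathbb R^d$. We assume that $\log P_w(y\mid x)$ and its first three derivatives in $w$ are uniformly bounded. Fix a point $w_0$ with nonsingular Fisher information, and choose coordinates in which that matrix is $\mathrm{Id}$. Write $s_w=\nabla_w\log P_w$ and $s=s_{w_0}$.

Here $d$ measures what is unknown about the data. The learner may have any number of weights.

For a sequence of learners, a bound such as $\Delta\le\delta$ *holds near $w_0$* if $\limsup_m\Delta(w_m)\le\delta$ for every sequence $w_m\to w_0$. Lower bounds are defined with $\liminf$. This local minimax convention rules out guessing $w_0$. Put

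$$\varphi=\frac{1+\sqrt5}2,\qquad \gamma=\log\varphi-\frac1{2\varphi^2}=0.2902\ldots$$

### 5.1 Bounded description length

Take an efficient estimate of $w$ and add Gaussian noise of variance $\sigma/m$ in each coordinate. Per parameter, this costs $\frac12\log(1+1/\sigma)$ nats and overfits by $\frac12(1-\sigma)$. Reducing the noise therefore buys overfit at the marginal price $1/(\sigma(1+\sigma))$. Memorizing labels buys it at price one. The two prices agree at $\sigma=1/\varphi$. The next theorem shows that no learner improves on these two operations.

**Theorem 5.1 (Least description length).** Let $\kappa\in\mathbb R$. The least $\iota$ for which some sequence of learners has $\mathcal G\ge\kappa$ and $\mathcal I\le\iota$ near $w_0$ is

$$\iota^*(\kappa)=\begin{cases}\dfrac d2\log\Big(1+\dfrac d{d-2\kappa}\Big),&\kappa\le\dfrac d{2\varphi^2},\\[2ex] \kappa+\gamma d,&\kappa\ge\dfrac d{2\varphi^2}.\end{cases}$$

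**Remark 5.2.** The proof also solves the information bottleneck on weights [1], which minimizes $\mathbb E\hat L+\beta\mathcal I$. For $\beta\le1$, a lookup table is optimal by (1). For $\beta>1$, the noisy estimator with $\sigma(1+\sigma)=\beta$ is optimal near $w_0$ among all learners.

### 5.2 Linear description length

A learner can hide less than $\gamma d$ by storing something about each label. A *memory channel* is a Markov kernel that maps one example $(X,Y)\sim P_{w_0}$ to a finite-valued variable $V$. It leaves out the Fisher information

$$\Sigma_V=\mathbb E\,\mathrm{Cov}\big(s(X,Y)\mid X,V\big).$$

For $v\ge0$, define

$$\tau(v)=\frac2{1+\sqrt{1+4v}},\qquad g(v)=-\log\tau(v)-\frac{1-\tau(v)}2 .$$

Then $v\tau^2=1-\tau$ and $g'=\tau^2/2$. Hence $g$ is increasing and concave, with $g(0)=0$ and $g(1)=\gamma$. We apply these functions to symmetric matrices through their eigenvalues.

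**Theorem 5.3 (Least hidden information).** Call $(r,\delta)$ *attainable* if some sequence of learners has $\mathcal I/m\le r$ and $\Delta\le\delta$ near $w_0$. The closure of the attainable set is the closed convex hull of

$$\big\{(r,\delta):\ r\ge I(Y;V\mid X)\ \text{ and }\ \delta\ge\operatorname{tr}g(\Sigma_V)\ \text{ for some memory channel }V\big\}.$$

The least $\delta$ attainable with $r=0$ is exactly $\gamma d$.

**Remark 5.4.** Storing any sublinear number of labels does not reduce the constant $\gamma d$. Since $g(v)\ge\gamma v$ on $[0,1]$, hidden information vanishes only at rates high enough to recover the score of each example.

The convex hull is needed. For a coin with bias near $\frac12$, Pinsker's inequality gives $\Sigma_V\ge1-2r$. A single channel of small rate $r$ therefore hides at least $\gamma-r/\varphi^2-O(r^2)$, where $1/\varphi^2\approx0.382$. Memorizing everything with probability $r/\log2$, and otherwise using the noisy estimator, hides only $\gamma-(\gamma/\log2)\,r$, where $\gamma/\log2\approx0.419$.

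## 6 Conclusion

We asked whether a model can know only what it predicts about its training labels, which is what interpolation-genericity requires. In the settings studied here, it can do so only by memorizing. In a regular family, a learner that stores $o(m)$ nats must hide $\gamma$ nats per unknown parameter. An efficient estimator with added noise of $1/\varphi$ times its own variance attains this bound.

**Limitations and future work.** The sharp results are local and asymptotic, with $d$ fixed. The finite-sample result covers logistic data, and its constants are not optimal. Our optimal learners are randomized, and we do not know the best constant for deterministic ones. The results concern the coding inequality of [24] and do not bear on the empirical correlations reported there.

## Appendix A: Proofs

We repeatedly use the Donsker–Varadhan inequality [20],

$$\mathrm{KL}(T\|Q)\ge\mathbb E_Tf-\log\mathbb E_Qe^f. \tag{3}$$

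When $w$ is random, it is independent of $\theta$ given the data. Let $t_i$ be the law of $Y_i$ given $(X^m,\theta,w)$, and let $p_i=P_w(\cdot\mid X_i)$. The quantities $\bar\Delta$ and $\bar{\mathcal I}$ are the mean divergences of the law of $Y^m$ given $(X^m,\theta,w)$ from $\prod_iq_i$ and $\prod_ip_i$, respectively. Divergence from a product measure is superadditive, so

$$\sum_i\mathbb E\,\mathrm{KL}(t_i\|q_i)\le\bar\Delta,\qquad\sum_i\mathbb E\,\mathrm{KL}(t_i\|p_i)\le\bar{\mathcal I}. \tag{4}$$

Choosing among learners by an independent coin, recorded in $\theta$, averages their values of $\mathcal I$, $\mathcal G$ and $\Delta$. We call this *mixing*.

### A.1 Proof of Proposition 3.1

By definition $\mathbb ER=\mathcal D+\mathcal G$, so part 1 follows from (1).

Under (2), $\Delta$ is the mean of a nonpositive log-ratio. Since $\Delta\ge0$, it is zero. Conversely, $\Delta=0$ means that $T(\cdot\mid X^m,\theta)=Q_\theta(\cdot\mid X^m)$ almost surely, which gives (2).

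For part 3, let $\ell_i(y)=P'(y\mid X_i)/P(y\mid X_i)$. The two joint laws are equivalent, and their label posteriors satisfy

$$T'(y^m\mid X^m,\theta)\propto T(y^m\mid X^m,\theta)\prod_i\ell_i(y_i).$$

Both posteriors equal $\prod_iq_i$. Hence $\prod_i\ell_i(y_i)$ is constant on the support of this product, and each $\ell_i$ is constant on the support of $q_i$. Where the two distributions differ, $\ell_i(0)\ne\ell_i(1)$, so this support is a single label. It contains $Y_i$ almost surely. ∎

### A.2 Proof of Theorem 4.1

We treat $Y,p,q,t$ as vectors in $[0,1]^m$.

*Step 1: The posterior score.* The posterior of $w$ has density $\pi_Y\propto e^{-F}$, where

$$\nabla F=w+\Phi^\top(p-Y),\qquad \mathrm{Id}\preceq\nabla^2F\preceq\Lambda:=\mathrm{Id}+\tfrac14\Phi^\top\Phi.$$

For any vector $u$ we have $F(w-u)\le F(w)-u\cdot\nabla F(w)+\frac12u^\top\Lambda u$. Exponentiating and integrating gives

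$$\mathbb E[e^{u\cdot\nabla F}\mid Y]\le e^{u^\top\Lambda u/2}.$$

In particular, $\nabla F$ has conditional mean zero and conditional covariance at most $\Lambda$.

Set $\zeta=\frac14\Phi\Lambda^{-1}\nabla F$. Since $\frac14\Phi\Lambda^{-1}\Phi^\top=M$, the vector $\zeta+MY$ is a function of $w$ alone. Moreover,

$$\mathbb E[\zeta\mid Y,\theta]=0,\qquad\mathbb E[e^{\lambda\zeta_i}\mid Y,\theta]\le e^{\lambda^2h_i/8}\quad(\lambda\in\mathbb R). \tag{5}$$

*Step 2: An upper bound on the residual variance.* Let $\Gamma=\mathbb E(Y-t)^\top M(Y-t)$. Since $Y-t$ is centered given $(\theta,w)$, it is orthogonal to both $Mt$ and $\zeta+MY$. Together with (5), this gives

$$\Gamma=-\mathbb E(Y-t)^\top\zeta=\mathbb E(t-q)^\top\zeta.$$

By (3) and $\log x\le x-1$, for every value of $\zeta_i$,

$$(t_i-q_i)\zeta_i\le\mathrm{KL}(t_i\|q_i)+\mathbb E_{y\sim q_i}\big[e^{(y-q_i)\zeta_i}-1\big].$$

Take expectations and sum over $i$. Using (4), (5) and $e^{x/8}-1\le0.14x$ on $[0,1]$, we obtain

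$$\Gamma\le\bar\Delta+0.14\,\mathcal U. \tag{6}$$

*Step 3: A lower bound on the residual variance.* Condition on $(\theta,w)$, and let $\rho_i$ be the probability that $Y_i=1$ given $Y_{<i}$. With independent uniform variables $\omega_i$, realize

$$Y_i=\mathbf 1[\omega_i\le\rho_i],\qquad Y_i'=\mathbf 1[\omega_i\le q_i].$$

If $\rho_i<q_i$, then $\mathbb E[Y_i-Y_i'\mid\omega_{<i},Y']=-Y_i'(q_i-\rho_i)/q_i$. Its mean square given $\omega_{<i}$ is

$$(q_i-\rho_i)^2/q_i\le2\,\mathrm{KL}(\rho_i\|q_i).$$

The inequality holds because $\rho\mapsto\mathrm{KL}(\rho\|q_i)$ has second derivative at least $1/q_i$ below $q_i$. The case $\rho_i>q_i$ is symmetric. Jensen's inequality and the chain rule now give

$$\mathbb E\big|\mathbb E[Y\mid Y',\theta,w]-Y'\big|^2\le2\bar\Delta.$$

Consider the seminorm defined by $\|\xi\|_M^2=\mathbb E\operatorname{tr}(M\,\mathrm{Cov}(\xi\mid\theta,w))$. It satisfies $\|\xi\|_M^2\le\mathbb E|\xi|^2$, because $0\preceq M\preceq\mathrm{Id}$. We have $\|Y'\|_M^2=\mathcal U$ and $\|\mathbb E[Y\mid Y',\theta,w]\|_M^2\le\|Y\|_M^2=\Gamma$. The triangle inequality gives

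$$\sqrt{\mathcal U}\le\sqrt\Gamma+\sqrt{2\bar\Delta}. \tag{7}$$

If $\bar\Delta<\mathcal U/9$, then (6) gives $\Gamma<0.26\,\mathcal U$, while (7) gives $\Gamma>(1-\sqrt2/3)^2\,\mathcal U>0.27\,\mathcal U$. This contradiction proves part 1.

*Step 4: Part 2.* We have $p_i(1-p_i)\ge\frac14-\frac1{16}(\Phi w)_i^2$, so $\mathbb E[p_i(1-p_i)]\ge\frac3{16}$. Also,

$$q_i(1-q_i)\ge p_i(1-p_i)-|q_i-p_i|\ge p_i(1-p_i)-\tfrac1{16}-4(q_i-p_i)^2.$$

Pinsker's inequality and (4) give $\mathbb E|q-p|^2\le\bar\Delta+\bar{\mathcal I}$. Hence

$$9\bar\Delta\ge\mathcal U\ge d_{\rm eff}/8-4(\max_ih_i)(\bar\Delta+\bar{\mathcal I}),$$

and $h_i\le1$ completes the argument.

*Step 5: Part 3.* Under posterior sampling, $(\theta,Y)$ has the law of $(w,Y)$. Thus $\bar{\mathcal G}=0$ and $\bar\Delta=\bar{\mathcal I}$. Under the norm condition, Step 4 also gives $\mathcal U\ge\frac3{16}d_{\rm eff}$.

Let $\hat w_Y$ be the posterior mean, and let $\tilde Y$ be an independent copy of $Y$ given $w$. By convexity and then symmetry,

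$$\bar{\mathcal I}\le\mathbb E\,\mathrm{KL}(\pi_Y\|\pi_{\tilde Y})=\tfrac12\mathbb E(Y-\tilde Y)^\top\Phi(\hat w_Y-\hat w_{\tilde Y})=\mathbb E(Y-p)^\top\Phi\hat w_Y.$$

Since $\Phi^\top(Y-p)=w-\nabla F$, the last expression equals $\mathbb E|\hat w_Y|^2=d-\mathbb E\operatorname{tr}\mathrm{Cov}(w\mid Y)$. Integration by parts gives $\mathbb E[(w-\hat w_Y)\nabla F^\top\mid Y]=\mathrm{Id}$. Step 1 and Cauchy–Schwarz then give $\mathrm{Cov}(w\mid Y)\succeq\Lambda^{-1}$. Hence $\bar{\mathcal I}\le d-\operatorname{tr}\Lambda^{-1}=d_{\rm eff}$. ∎

### A.3 Preparation for the lower bounds of Section 5

Let $w=w_0+m^{-1/4}\xi$, where $\xi$ has density $\prod_j\cos^2(\pi\xi_j/2)$ on $[-1,1]^d$. Write $\nu_m$ for the density of $w$. Bars now denote averages over $\nu_m$. Bounds that hold near $w_0$ pass to these averages, so we may assume $\bar\Delta=O(1)$. Define

$$a=\frac1{\sqrt m}\sum_i\big(s(X_i,Y_i)-\mathbb E_{q_i}s(X_i,\cdot)\big),\qquad z=\frac1{\sqrt m}\sum_i\big(s(X_i,Y_i)-\mathbb E_{p_i}s(X_i,\cdot)\big),$$

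$$b=a-z,\qquad\hat\Sigma=\frac1m\sum_i\mathrm{Cov}_{q_i}s(X_i,\cdot).$$

As functions of $(X^m,Y^m,\theta,w)$, the vector $a$ does not involve $w$, and $b$ does not involve $Y^m$. The matrix $\hat\Sigma$ is bounded and involves neither.

*Step 1: Moments and truncation.* By Hoeffding's inequality, $\mathbb E_{Q_\theta}e^{c|a|^2}\le2$ for a constant $c>0$. So (3) gives

$$\mathbb E|a|^2\le C(1+\bar\Delta). \tag{8}$$

The same holds with any bounded function in place of $s$. We also have $\mathbb E|z|^4=O(1)$, and hence $\Pr(|b|>k)=O(k^{-2})$. Hölder's inequality then gives

$$\mathbb E\big[(1+|a||z|+|z|^2)\,\mathbf 1[|b|>k]\big]=O(k^{-1/2}), \tag{9}$$

uniformly in $m$.

*Step 2: Integration by parts.* Let

$$z'=m^{-1/2}\Big(\sum_is_w(X_i,Y_i)+\nabla\log\nu_m(w)\Big).$$

The differences $s-\mathbb E_{p_i}s-s_w$ are centered and independent given $(X^m,w)$, and have size $O(m^{-1/4})$. The Fisher information of $\nu_m$ is $O(\sqrt m)$. Therefore $\mathbb E|z-z'|^2\to0$.

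Integrating by parts in $w$, with $(X^m,Y^m,\theta)$ fixed, gives

$$\mathbb E[z'\cdot Z]=-m^{-1/2}\,\mathbb E\operatorname{div}_wZ$$

for every vector field $Z$ that is bounded together with its $w$-derivative.

Let $B$ be a uniformly bounded symmetric matrix depending on $(X^m,\theta)$. The field $Ba$ has divergence zero. The field $Bz$ has divergence $-\sqrt m\operatorname{tr}(B\hat J)$, where $\hat J=\frac1m\sum_i\mathbb E_{p_i}[s\,s_w^\top]\to\mathrm{Id}$ in $L^1$. Replacing $z'$ by $z$ and using (8), we obtain

$$\mathbb E[a^\top Bz]=o(1),\qquad\mathbb E[z^\top Bz]=\mathbb E\operatorname{tr}B+o(1). \tag{10}$$

*Step 3: Normal approximation.* We use the following standard consequence of Lindeberg's replacement argument (see [16]) and Gaussian interpolation. Let $S$ be a sum of $m$ independent centered vectors, each of norm $O(m^{-1/2})$. For every covariance matrix $\Sigma$, possibly singular,

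$$\big|\mathbb E\psi(S)-\mathbb E\psi(N(0,\Sigma))\big|\le C_\psi\big(m^{-1/2}+\|\mathrm{Cov}\,S-\Sigma\|\big). \tag{11}$$

The constant depends on $\psi$ only through bounds on its second and third derivatives. Given $(X^m,\theta,w)$, this applies to $a$ when the labels are drawn from $Q_\theta$, and to $z$ when they are drawn from $P_w$. In both cases $b$ is constant.

### A.4 The lower bound in Theorem 5.1

Here $\bar{\mathcal I}$ is bounded as well. By (4) and Pinsker's inequality, $\frac1m\sum_i\mathbb E\|q_i-p_i\|_1\to0$. Hence both $\hat\Sigma$ and $\frac1m\sum_i\mathrm{Cov}_{p_i}s$ converge to $\mathrm{Id}$ in $L^1$.

Fix $\sigma\ge1/\varphi$, so that $\beta:=\sigma(1+\sigma)\ge1$. Define

$$f_1=\frac{|a|^2}2-\frac{|a+\sigma z|^2}{2\beta},\qquad f_2=\frac{|z|^2}2-\frac{|a+\sigma z|^2}{2\beta}.$$

We have $a+\sigma z=(1+\sigma)a-\sigma b=(1+\sigma)z+b$ and $(1+\sigma)^2/\beta=1+1/\sigma$. For fixed $b$, it follows that $f_1$ is a strictly concave quadratic in $a$, and $f_2$ is one in $z$. Each exponential has mean $(1+1/\sigma)^{-d/2}$ under a standard Gaussian, whatever the value of $b$. The derivatives of these exponentials are bounded uniformly over $|b|\le k$.

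On the event $|b|\le k$, apply (3) with $f_1$ against $Q_\theta$ and with $f_2$ against $P_w$, and then apply (11). Off this event, bound both divergences below by zero. This gives

$$\bar\Delta+(\beta-1)\bar{\mathcal I}\ge\mathbb E\Big[\mathbf 1[|b|\le k]\Big(f_1+(\beta-1)f_2+\frac{\beta d}2\log\big(1+\tfrac1\sigma\big)\Big)\Big]-o(1).$$

The terms in $|a|^2$ cancel:

$$f_1+(\beta-1)f_2=\tfrac{\sigma-1}2|z|^2-\sigma\,a\cdot z.$$

Use (9) and (10), letting first $m$ and then $k$ tend to infinity. By (1),

$$\liminf_m\big(\beta\bar{\mathcal I}-\bar{\mathcal G}\big)\ge\frac d2(\sigma-1)+\frac{\beta d}2\log\big(1+\tfrac1\sigma\big).$$

The left side is at most $\beta\iota-\kappa$. Taking $\sigma=\max\{1-2\kappa/d,\ 1/\varphi\}$ gives $\iota\ge\iota^*(\kappa)$. ∎

### A.5 The lower bound in Theorem 5.3

*Step 1: Hidden information in terms of $\hat\Sigma$.* Let $B=\tau(\hat\Sigma)$ and

$$f=-a^\top Bz-\tfrac12z^\top(\mathrm{Id}-B)z=-\tfrac12a^\top(\mathrm{Id}+B)a+a\cdot b-\tfrac12b^\top(\mathrm{Id}-B)b.$$

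The second form shows that $e^f$ has uniformly bounded derivatives in $a$ when $|b|\le k$.

Along an eigenvector of $\hat\Sigma$ with eigenvalue $v>0$, the relation $v\tau^2=1-\tau$ turns the corresponding term of $f$ into

$$\frac{a^2}{2v}-\frac{(a-(1-\tau)b)^2}{2(1-\tau)}.$$

Under $a\sim N(0,v)$, its exponential has mean $\sqrt{(1-\tau)/v}=\tau$. For $v=0$ the mean is $1=\tau(0)$. Thus $e^f$ has mean $\det B$ under $N(0,\hat\Sigma)$, and $\det B$ is bounded away from zero.

Apply (3) and (11) on the event $|b|\le k$, and remove the truncation with (9). By (10), $\mathbb Ef=-\frac12\mathbb E\operatorname{tr}(\mathrm{Id}-B)+o(1)$. Therefore

$$\bar\Delta\ge\mathbb E[f-\log\det B]-o(1)=\mathbb E\operatorname{tr}g(\hat\Sigma)-o(1). \tag{12}$$

*Step 2: Description length in terms of the predictions.* Put

$$\hat r=H_{w_0}(Y\mid X)-\frac1m\sum_iH(q_i).$$

Subadditivity of entropy gives $\bar{\mathcal I}\ge\sum_i\mathbb E[H(p_i)-H(t_i)]$. By (4), Pinsker's inequality and uniform continuity of entropy, $\frac1m\sum_i\mathbb E|H(t_i)-H(q_i)|\to0$. Hence

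$$\bar{\mathcal I}/m\ge\mathbb E\hat r-o(1). \tag{13}$$

*Step 3: A memory channel from the trained model.* Fix a small $\varepsilon>0$. Partition the input space into finitely many cells, on each of which every $P_{w_0}(y\mid x)$ and $s(x,y)$ varies by at most $\varepsilon$. Null cells can be ignored.

Apply (8) to the indicators of cell–label pairs. Together with the law of large numbers, it shows that with probability tending to one,

$$\frac1m\sum_{i:X_i\in c}q_i(y)\in[1-\varepsilon,1+\varepsilon]\cdot P_{w_0}(X\in c,Y=y)$$

for all cells $c$ and labels $y$. Fix a value of $(X^m,\theta)$ with this property.

Define a channel on a fresh example $(x,y)$ with $x\in c$. It outputs an index $V=i$ among those with $X_i\in c$, with probability proportional to $q_i(y)$. Label probabilities are bounded below, so

$$\Pr(V=i,Y=y\mid X=x)=(1+O(\varepsilon))\,\frac{q_i(y)}{m\Pr(X\in c)}.$$

Thus $\Pr(V=i)=(1+O(\varepsilon))/m$, and the posterior of $Y$ given $X$ and $V=i$ is $(1+O(\varepsilon))q_i$. It follows that

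$$\Sigma_V=\hat\Sigma+O(\varepsilon),\qquad I(Y;V\mid X)=\hat r+O(\varepsilon).$$

*Step 4: Supporting lines.* For $\lambda\ge0$, let

$$\Psi(\lambda)=\inf_V\big[\lambda I(Y;V\mid X)+\operatorname{tr}g(\Sigma_V)\big].$$

The variable $\lambda\hat r+\operatorname{tr}g(\hat\Sigma)$ is bounded. Since $g$ is Lipschitz, Step 3 shows that it is at least $\Psi(\lambda)-O(\varepsilon)$ with probability tending to one. By (12) and (13), every attainable pair satisfies $\lambda r+\delta\ge\Psi(\lambda)$. These half-planes, together with $r\ge0$, intersect in the stated closed convex hull.

Finally, Pinsker's inequality gives

$$\operatorname{tr}(\mathrm{Id}-\Sigma_V)=\mathbb E\big|\mathbb E[s\mid X,V]\big|^2\le C\,I(Y;V\mid X).$$

Since $\Sigma_V\preceq\mathrm{Id}$ and $g'\le\frac12$, we get $\Psi(C/2)\ge\gamma d$. Hence $r=0$ forces $\delta\ge\gamma d$. ∎

### A.6 The upper bounds in Theorems 5.1 and 5.3

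Fix a memory channel and apply it independently to each example, producing $V^m$. Put

$$\Sigma=\Sigma_V,\qquad B=\tau(\Sigma),\qquad A=B+B^2,\qquad \tilde s_w=\nabla_w\log P_w(Y\mid X,V)=s_w-\mathbb E_w[s_w\mid X,V].$$

*Step 1: An estimator.* Define

$$D(w)=\mathbb E_w\big[(Bs_w+B^2\tilde s_w)s_w^\top\big],\qquad\psi_w=D(w)^{-1}(Bs_w+B^2\tilde s_w).$$

Then $D(w_0)=B+B^2\Sigma=\mathrm{Id}$. Choose a fixed closed ball $W_0$ centered at $w_0$ on which both $D(w)$ and the derivative of $w\mapsto\mathbb E_ws$ are within $\frac12$ of $\mathrm{Id}$. On $W_0$, the function $\psi_w$ is bounded and Lipschitz in $w$. Since $\mathbb E_u\psi_u=0$ and $\mathbb E_u[\psi_us_u^\top]=\mathrm{Id}$, expanding $P_w/P_u$ gives

$$\mathbb E_w\psi_u=w-u+O(|w-u|^2). \tag{14}$$

Let $n=\lceil m^{2/3}\rceil$, and choose $u\in W_0$ to minimize $|\mathbb E_us-\frac1n\sum_{i\le n}s(X_i,Y_i)|$. Then $u-w=O(n^{-1/2})$ in every $L^p$ with $p<\infty$, uniformly over $w\in W_0$. Set

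$$\hat w=u+\frac1{m-n}\sum_{i>n}\psi_u(X_i,Y_i,V_i).$$

Compare $\sqrt m(\hat w-w)$ with $m^{-1/2}\sum_{i\le m}\psi_w$, conditioning on the first $n$ examples. In every such $L^p$, the bias in (14) contributes $O(\sqrt m/n)$, the centered sum of $\psi_u-\psi_w$ contributes $O(n^{-1/2})$, and omitting the first $n$ terms contributes $O(\sqrt{n/m})$. All three tend to zero. Hence, for $w=w_m\to w_0$,

$$\sqrt m(\hat w-w)=Az_1+Bz_2+o(1)\quad\text{in every such }L^p, \tag{15}$$

where $z_1=m^{-1/2}\sum_i\tilde s_w$ and $z_2=m^{-1/2}\sum_i(s_w-\tilde s_w)$. The vector $z_2$ is a function of $(X^m,V^m)$, and $z_1$ is centered given these variables. Their covariances satisfy $\mathrm{Cov}\,z_1\to\Sigma$ and $\mathrm{Cov}\,z_2\to\mathrm{Id}-\Sigma$.

*Step 2: The learner.* Let $\eta$ be independent centered Gaussian noise whose covariance $N\succ0$ is a function of $\Sigma$. Release

$$\theta=\big(X^m,\ V^m,\ \hat w+\eta/\sqrt m\big).$$

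Let $\tilde w$ be the projection of the last component onto $W_0$. Predict $P_{\tilde w}(\cdot\mid X_i,V_i)$ at $X_i$, and $P_{\tilde w}(\cdot\mid x)$ elsewhere. This is well defined because the inputs are almost surely distinct.

Apply the chain rule to $\mathcal I$, and subtract the known vector $Bz_2$ in (15). Since Gaussians maximize entropy for a given covariance,

$$\mathcal I\le mI_w(Y;V\mid X)+\tfrac12\log\det(\mathrm{Id}+N^{-1}A^2\Sigma)+o(1). \tag{16}$$

The projection is inactive with probability tending to one, and it does not increase the distance to $w$. So $e:=\sqrt m(\tilde w-w)$ equals $Az_1+Bz_2+\eta+o(1)$ in $L^4$.

The first three derivatives of $\log P_w(Y\mid X,V)$ are bounded, and its empirical mean Hessian tends to $-\Sigma$ in $L^2$. Taylor's formula therefore gives

$$\sum_i\log\frac{P_{\tilde w}(Y_i\mid X_i,V_i)}{P_w(Y_i\mid X_i,V_i)}=e\cdot z_1-\tfrac12e^\top\Sigma e+o(1)\quad\text{in }L^1.$$

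Taking expectations,

$$\mathcal G=mI_w(Y;V\mid X)+\operatorname{tr}(A\Sigma)-\tfrac12\operatorname{tr}\Big(\Sigma\big[A^2\Sigma+B^2(\mathrm{Id}-\Sigma)+N\big]\Big)+o(1). \tag{17}$$

*Step 3: Theorem 5.3.* Take $N=B^2(\mathrm{Id}+B)$. From $B^2\Sigma=\mathrm{Id}-B$ we get

$$\mathrm{Id}+N^{-1}A^2\Sigma=B^{-2},\qquad A^2\Sigma+B^2(\mathrm{Id}-\Sigma)+N=2B+B^2.$$

The trace terms in (17) then sum to $\frac12\operatorname{tr}(B^2\Sigma)=\frac12\operatorname{tr}(\mathrm{Id}-B)$. Subtracting (17) from (16) gives $\Delta\le\operatorname{tr}g(\Sigma)+o(1)$, and (16) gives $\mathcal I/m\le I_{w_0}(Y;V\mid X)+o(1)$. Mixing attains the convex hull, and a constant $V$ attains $(0,\gamma d)$.

*Step 4: Theorem 5.1.* Take $V$ constant, so that $\Sigma=A=\mathrm{Id}$, and take $N=\sigma\,\mathrm{Id}$. Then (16) and (17) become

$$\mathcal I\le\frac d2\log\big(1+\tfrac1\sigma\big)+o(1),\qquad\mathcal G=\frac d2(1-\sigma)+o(1).$$

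This attains the first branch. For the second, use $\sigma=1/\varphi$ on all but a fixed number $j$ of examples, and store the remaining $j$ labels in a lookup table. This adds $jH_w(Y\mid X)$ to both $\mathcal I$ and $\mathcal G$. Since $H_{w_0}(Y\mid X)>0$, mixing consecutive values of $j$ attains every $\kappa\ge d/(2\varphi^2)$ with $\iota=\kappa+\gamma d$. ∎
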